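# Reconstructing Documents from Distributed Topic Modeling Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the value-passing scheme for distributed topic modeling, a server sends a few random projections of its word co-occurrence matrix in place of its documents. We ask whether the documents can be read off this message. For topic models without very frequent words, we locate the threshold for exact reconstruction up to constant factors, as a function of the number of projections and their precision. Half of every document is determined once the message is much longer than the documents themselves, even if it consists of a single projection. For whole documents we also obtain the exact leading constant, at high precision, when the server has far fewer documents than the vocabulary has words. Finally, we give a polynomial-time reconstruction for sparse corpora. The threshold results rest on a geometric fact: the edit distance between two corpora controls the rank of the difference of their co-occurrence matrices.

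## 1 Introduction

Large text collections are usually spread over many servers, and learning algorithms try to leave the text where it is. Ding et al. (2014) do this for separable topic models. In their scheme Alg.-Value, each server multiplies its word co-occurrence matrix by $P$ shared random directions and sends the product to a fusion center. They present this as an alternative to sending the documents, although they make no formal privacy claim. The goal of this paper is to determine when it really is one.

Consider a server with $H$ documents over a vocabulary of size $W$. Document $h$ has a word distribution $\pi_h=\beta\theta_h$. Here $\beta$ is the $W\times K$ topic matrix and the weights $\theta_h$ are i.i.d. from an arbitrary prior. As in Alg.-Value, the document is split into two halves of $n$ i.i.d. words each. Their count vectors $x_h,x'_h$ form the columns of $W\times H$ matrices $X,X'$. The message is

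$$V=X'X^\top SD,\qquad\text{with each entry rounded to the nearest multiple of }2^{-B}.$$

The $W\times P$ matrix $D$ has i.i.d. standard Gaussian entries. Alg.-Value also normalizes both sides of $X'X^\top$ by corpus-wide word frequencies, which we treat as fixed public numbers. The left factor can be undone, and the right factor is the diagonal matrix $S$. The center knows $D$, $S$ and the topic model. It wants the documents, up to their order.

Let $k=Hn/W$ be the average number of occurrences of a word in $X'$. For each vocabulary word, the message has about $PB$ bits and the second halves have about $k\log_2(W/n)$ bits. Under the assumptions of Section 2, our results are as follows.

| To be recovered exactly | Impossible if | Possible if |
|---|---|---|
| Second halves, $k\ge\log^5W$ | $PB\ll k\log W$ | $PB\gg k\log W$ |
| Whole documents | $PB\ll(k+n)\log W$ | $PB\ge C(k+n)\log W$ |
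| Whole documents, $H\ll W$, $B\gg\log W$ | $PB\le(1-\tau)n\log_2\frac Wn$ | $PB\ge(1+\tau)n\log_2\frac Wn$ |
| Second halves in polynomial time, $k(k+n)\le W^{1-\epsilon}$ | (only the first row is known) | $P\ge C(k+\log W)^2\log W$ |

Generic arguments give much less. Decoding each row of $X'X^\top$ as a sparse vector takes about $kn\log W$ bits per word, which is $n$ times the threshold in the first line. Decoding $X'X^\top$ as a low-rank matrix takes $P\ge H$.

The difficulty is that all rows are projected along the same directions. A false corpus with co-occurrence error $\Delta$ therefore passes with probability about $2^{-PB\,\mathrm{rank}(\Delta)}$, however many entries of $\Delta$ are nonzero. We show that a plausible corpus which is $t$ edits from the truth has $\mathrm{rank}(\Delta)\gtrsim t/(k+n)$. This is enough to pay for the $W^{O(t)}$ such corpora.

### 1.1 Related Work

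Ding et al. (2014, 2015) study what projected co-occurrences reveal about the topics. To our knowledge, what they reveal about individual documents has not been studied. The question is in the spirit of the reconstruction attacks of Dinur and Nissim (2003).

The closest thresholds concern recovery of a random hypergraph from its graph projection (Bresler et al., 2024, 2025; Gong et al., 2025). There the hyperedges, which play the role of documents, have a fixed size, and every pair of vertices is observed. Behrisch and Taraz (2006) and Chen et al. (2022) give algorithms for related problems with larger sets, again observing every pair. We allow documents of polynomial length, up to nearly $W^2/n$ of them, and observe only $P$ projections.

Recovering $X'$ is also a dictionary learning problem, with $W$ samples, $H$ atoms in dimension $P$, and sparsity $k$. The method of Spielman et al. (2012) needs $P\ge H$. That of Arora et al. (2014) needs $P\gtrsim k^2$ and more samples than atoms. For our random integer coefficients, identifiability already holds at $P\gg k$ with $O(\log W)$-bit entries, even with fewer samples than atoms.

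Our polynomial-time scheme takes its correlation graph from Arora et al. (2014). Its search from small cliques is in the style of Behrisch and Taraz (2006). Our rank bound uses a dual certificate, a device familiar from matrix completion (Candès and Recht, 2009).

Section 2 gives the geometry, Section 3 the algorithms and Section 4 the guarantees. Section 5 discusses their scope. The longer proofs are in the supplementary section.

## 2 Corpus Geometry and Rank Distance

Fix $\epsilon\in(0,1)$ and $\kappa\ge1$, and let $W\to\infty$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\epsilon$ and $\kappa$. "W.h.p." means with probability tending to one. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\Pi$ be the orthogonal projector onto the column span of $\beta$, and let $Q=I-\Pi$. We assume the following throughout.

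- **(A1)** $\log^6W\le n\le W^{1-\epsilon}$ and $B\ge20\log_2W$.
- **(A2)** The entries of $\beta$ are at most $\kappa/W$, the weights $S_{ii}$ lie in $[1,\kappa]$, and $\max_i\Pi_{ii}=o(1/n)$.
- **(A3)** $H=o\big(W^2/(n\log W)\big)$, that is, $k=o(W/\log W)$.

Put $r=\lceil10/\epsilon\rceil$. Let $\eta\to0$ slowly enough that $1/\log W+n\max_i\Pi_{ii}=o(\eta)$.

**Definition 1.** A $W\times H$ matrix $Y$ with entries in $\{0,\dots,r\}$ is *regular* if $\|QY\|\le C\sqrt{k+n}$ and its columns satisfy

$$(1-\eta)n\le\|y_h\|_1\le|y_h|^2\le(1+\eta)n,\qquad\langle y_g,y_h\rangle\le\eta n\quad(g\ne h).$$

A corpus $(Y,Y')$ is *regular* if both matrices are regular and $\|QY'Y^\top Q\|\le s:=C\sqrt{n(k+n)}$.

**Lemma 1.** *W.h.p. $(X,X')$ is regular. If $k=o(n)$, then w.h.p. all $H$ singular values of $QX$ and of $QX'$ are $(1+o(1))\sqrt n$.*

The *edit distance* between two matrices, or two corpora, is their entrywise $\ell_1$ distance minimized over orderings of the documents. Up to ordering, at most $W^{4t}$ of them lie at edit distance $t$ from a given one. Let $\mathrm{rk}(\Delta)$ be the number of singular values of $\Delta$ that are at least $W^{-2}$.

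**Lemma 2.** *W.h.p. the following holds for every regular corpus $(Y,Y')$ with $\|Y\|_F^2+\|Y'\|_F^2\le\|X\|_F^2+\|X'\|_F^2$. If its edit distance from $(X,X')$ is $t$, then*

$$\mathrm{rk}(X'X^\top-Y'Y^\top)\ge\frac{ct}{k+n}.$$

When $H\ll W$, no choice of first halves can compensate for wrong second halves. Let $\Pi_Y$ be the orthogonal projector onto the column span of $QY$.

**Lemma 3.** *Suppose $k=o(n)$. W.h.p. every regular $Y$ at edit distance $t$ from $X'$ satisfies*

$$\mathrm{rk}\big((I-\Pi_Y)QX'X^\top\big)\ge ct/n.$$

Random projections turn these ranks into probabilities.

**Lemma 4.** *For a fixed $\Delta$, the probability that every column of $\Delta SD$ has norm at most $W^32^{-B}$ is at most $2^{-PB\,\mathrm{rk}(\Delta)/2}$.*

*Proof.* Multiplying by $S$ does not decrease singular values. Expand the columns of $D$ in the right singular vectors of $\Delta S$. The event forces $P\,\mathrm{rk}(\Delta)$ independent standard Gaussians to have modulus at most $W^52^{-B}\le2^{-B/2}$. □

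## 3 Document Reconstruction

### 3.1 Exhaustive schemes (Alg.-Pair and Alg.-Span)

The first scheme searches for both halves together.

> **Algorithm 1 (Alg.-Pair).** Among regular corpora $(Y,Y')$ whose message equals $V$, output one that minimizes $\|Y\|_F^2+\|Y'\|_F^2$.

The second scheme begins with a small random part of the vocabulary, on which documents are shorter and there are fewer candidates. It then estimates the $H\times P$ matrix $G=X^\top SD$ and decodes everything else from it. Subscripts on $V$ and $G$ denote rows.

> **Algorithm 2 (Alg.-Span).** Parameter: $n_0\le n$.
> 1. Put each word in a set $J$ independently with probability $n_0/n$. In step 2, define $Q$ from the rows of $\beta$ in $J$, and define regularity with $n_0$ in place of $n$.
> 2. Find a regular $|J|\times H$ matrix $Y$ such that every column of $(I-\Pi_Y)QV_J$ has norm at most $\sqrt W2^{-B}$. Set $\hat G=Y^+V_J$, where $Y^+$ is the pseudoinverse.
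> 3. For each word $i$, find a row $u\in\mathbb Z_{\ge0}^H$ with $\|u\|_1\le n_0$ and $\|u\hat G-V_i\|_\infty\le W^22^{-B}$. Output it as row $i$ of $X'$.
> 4. For each $h$, find $y\in\mathbb Z_{\ge0}^W$ with $\|y\|_1=n$ and $\|y^\top SD-\hat G_h\|_\infty\le\sqrt W2^{-B}$. Output it as $x_h$.

### 3.2 Polynomial-time scheme (Alg.-Clique)

> **Algorithm 3 (Alg.-Clique).**
> 1. Set $\tilde V=V-\mathbb E[X'X^\top]SD$ and $\hat\Gamma=\tilde V\tilde V^\top/P$. Join words $i\ne j$ if $\hat\Gamma_{ij}\ge n/2$.
> 2. For each clique $T$ with at most $\lceil15/\epsilon\rceil$ words, let $U$ be $T$ together with its common neighbors. Keep $U$ if it is a clique with at least $n/2$ words.
> 3. For each distinct kept $U$ and each $i\in U$, set $m_i=\min_{j\in U\setminus\{i\}}\hat\Gamma_{ij}$. Output the second half with support $U$ in which word $i$ occurs $\mathrm{round}(m_i/\min_{j\in U}m_j)$ times.

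Step 1 takes $O(W^2P)$ arithmetic operations. Steps 2 and 3 take $W^{O(1/\epsilon)}$.

## 4 Theoretical Analysis

Fix $\tau\in(0,1)$. Recovery always means exact recovery up to the order of the documents.

**Theorem 1.** *The following hold w.h.p.*

*(a) If $PB\ge C(k+n)\log W$, then Alg.-Pair recovers $(X,X')$.*

*(b) If $PB\gg(k+\log^5W)\log W$, then $X'$ is recovered by Alg.-Pair or by Alg.-Span, the choice depending only on the parameters.*

*(c) If $H=o(W)$ and $P(B-\log_2W)\ge(1+\tau)n\log_2(W/n)$, then Alg.-Span recovers $(X,X')$.*

**Theorem 2.** *Let $B'=B+7\log_2W$. If $PB'\le(1-\tau)k\log_2(W/n)$, every estimator recovers $X'$ with probability $o(1)$. If $PB'\le(1-\tau)n\log_2(W/n)$, the same holds for $X$.*

**Theorem 3.** *Suppose $k(k+n)\le W^{1-\epsilon}$ and $P\ge C(k+\log W)^2\log W$. Then w.h.p. Alg.-Clique recovers $X'$.*

The guarantee of Ding et al. (2014, Theorem 2) asks for $P\gtrsim q_\wedge^{-2}\log W$, where $q_\wedge$ is the smallest solid angle of a novel word. The solid angles of the $K$ topics sum to one, so this means $P\gtrsim K^2\log W$.

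**Corollary 1.** *Suppose Alg.-Value uses the number of projections that its guarantee prescribes. If $k+\log W\le cK$ and $k(k+n)\le W^{1-\epsilon}$, then w.h.p. the center recovers half of every document in polynomial time.*

The condition $k\lesssim K$ says that the server holds no more word occurrences than the topic matrix has entries, up to a constant.

*Proof of Theorem 1.* Condition on the documents and on the events of Lemmas 1–3 that apply.

**(a)** The true corpus is feasible, so the output satisfies the hypothesis of Lemma 2. With $\Delta=X'X^\top-Y'Y^\top$, the entries of $\Delta SD$ have modulus at most $2^{-B}$. By Lemmas 2 and 4, the error probability is at most

$$\sum_{t\ge1}W^{4t}\,2^{-cPBt/(2(k+n))}=o(1).\tag{1}$$

**(b)** Choose $n_0$ with $k+\log^5W\ll n_0\ll PB/\log W$. If $n_0\ge n$, part (a) applies. Otherwise $k=o(n)$, and we run Alg.-Span.

Section A shows that Lemmas 1 and 3 remain true for the rows of $X'$ in $J$, with $n_0$ in place of $n$. The true submatrix passes step 2, since only rounding error survives the projection. For any $Y$ that passes, the columns of $(I-\Pi_Y)QX'_JX^\top SD$ have norm at most $2\sqrt W2^{-B}$. The sum (1), with $n_0$ in place of $k+n$, shows that w.h.p. $Y=X'_J$ up to order.

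The singular values of $X'_J$ and of $X$ are at least $1$, so every entry of $\hat G-G$ has modulus at most $\sqrt W2^{-B}$. W.h.p. every row of $X'$ has sum $O(k+\log W)\le n_0$, and so passes step 3.

If a false row $u$ passes, then $\|(u-X'_i)G\|_\infty\le3W^22^{-B}$. The $P$ entries of $(u-X'_i)G$ are independent Gaussians of variance at least $1$, so this has probability at most $2^{-PB/2}$. There are at most $W(H+1)^{n_0}=2^{o(PB)}$ pairs $(i,u)$.

**(c)** Now $k+\log^5W=o(n)$, so the proof of (b) applies with some $n_0<n$. The true $x_h$ passes step 4. A false $y$ passes only if $\|(y-x_h)^\top SD\|_\infty\le2\sqrt W2^{-B}$, which has probability at most $2^{-P(B-\log_2W)}$. The number of pairs $(h,y)$ is at most $H(2eW/n)^n=2^{(1+o(1))n\log_2(W/n)}$. □

*Proof of Theorem 2.* Reveal $D$ and the weights $\theta_h$ to the estimator. A half document takes any given value with probability at most $n!(\kappa/W)^n$. A given unordered collection of $H$ halves therefore has probability at most

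$$H!\,(\kappa n/W)^{nH}=2^{-(1-o(1))nH\log_2(W/n)}.$$

The success probability is at most this quantity times the number of possible messages.

In both cases $P\le W$, so w.h.p. all entries of $D$ have modulus at most $W$. Each entry of $V$ then takes at most $W^52^B$ values. This gives at most $2^{WPB'}$ messages and proves the first claim, since $nH=kW$.

For the second claim, also reveal $X'$, which is independent of $X$ given the weights. A column of $V$ is now determined by the position of the corresponding column of $G$ relative to $m\le W^62^B$ rounding hyperplanes in $\mathbb R^H$. Such an arrangement has at most $(2m+1)^H$ faces. So there are at most $2^{HPB'}$ messages. □

## 5 Scope of the Results

We report no experiments. In the New York Times experiments of Ding et al. (2014) with $K=100$, the average count $k$ is about $15$, while $P=15{,}000$. Natural text violates (A2), however, so our theorems do not literally cover that corpus.

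Assumption (A3) cannot be relaxed by much more than a factor of $\log W$. At $H=CW^2/n$, the matrix $X'X^\top$ takes at most $W^{4W^2}$ values. For large $C$, the argument of Theorem 2 then rules out recovery for every $P$ and $B$.

We have not determined the leading constants in Theorem 1(a) and (b). We also do not know whether polynomial time is possible for $k\ll P\ll k^2$.

## Supplementary

Put $p=n/W\le W^{-\epsilon}$, so that $k=Hp$. A *token* is one occurrence of a word. In Sections A–C we condition on the weights $\theta_h$, which makes all tokens independent. Write $\xi_h=Qx_h$, $\xi'_h=Qx'_h$, $\Xi=QX$ and $\Xi'=QX'$. These are centered, because $Q\pi_h=0$. All $o(\cdot)$ terms are uniform over the vectors and indices involved. We often use

$$|y^\top\Pi z|\le\|y\|_1\|z\|_1\max_i\Pi_{ii}\le\eta\|y\|_1\|z\|_1/n.\tag{2}$$

### A Proof of Lemma 1, and restriction to $J$

**Counts.** Some entry of $X$ exceeds $r$ with probability at most $WH(\kappa p)^r\le W^{-6}$. A token repeats an earlier word of its own half with conditional probability $O(p)$. The same bound holds for hitting a word of another given half. So more than $n/\log W$ tokens of a half do either with probability at most $(Cp\log W)^{n/\log W}$. This gives the column conditions of Definition 1.

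**Norms.** We use the following consequence of the sharp matrix Bernstein inequality of Brailovskaya and van Handel (2024). Let $Z$ be a sum of independent centered matrices, each of norm at most $R_0$, with dimensions at most $W^2$. Put

$$\sigma^2=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|),\qquad v^2=\max_{\|M\|_F=1}\mathbb E\langle M,Z\rangle^2.$$

Then $\|Z\|\lesssim\sigma+v\log^{3/2}W+R_0\log^2W$ with probability at least $1-W^{-10}$.

Apply this to $Z=A_1(X-\mathbb EX)A_2$ for fixed $A_1,A_2$, with one summand per token. The covariance of $x_h$ is at most $\kappa pI$, so

$$\|Z\|\lesssim\sqrt p\left(\|A_1\|_F\|A_2\|+\|A_1\|\|A_2\|_F+\|A_1\|\|A_2\|\log^{3/2}W\right)+\|A_1\|\,b\log^2W,\tag{3}$$

where $b$ is the largest row norm of $A_2$.

Taking $A_1=Q$ and $A_2=I$ gives $\|\Xi\|\lesssim\sqrt{k+n}$, and likewise for $\Xi'$. Next condition on $X$, and apply (3) to $X'$ with $A_1=Q$ and $A_2=\Xi^\top$. Since $\|\Xi\|_F\lesssim\sqrt{Hn}$ and $b\lesssim\sqrt n$, we get $\|\Xi'\Xi^\top\|\le s$.

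**The case $k=o(n)$.** By (2), the diagonal entries of $\Xi^\top\Xi$ are $(1+o(1))n$. Its off-diagonal part is $4\,\mathbb E_T[\Xi_T^\top\Xi_{T^c}]$. Here $T$ is a uniformly random set of documents, and $\Xi_T$ has the columns outside $T$ set to zero.

For fixed $T$, condition on $\Xi_T$. Apply (3) to the other documents with $A_1=\Xi_T^\top$. With probability $1-O(W^{-6})$,

$$\|\Xi_T^\top\Xi_{T^c}\|\lesssim\sqrt{kn}+\sqrt n\log^2W=o(n).$$

This norm is always at most $W^4$. The off-diagonal part therefore has expected norm $o(n)$, and Markov's inequality finishes the proof. □

**Restriction to $J$.** Consider the statements about $X'$ alone in Lemma 1, together with (6), (7) and Lemma 3. Their proofs use only the following facts about $X'$.

- Its tokens are independent, and its columns have sums $(1+O(1/\log W))n$, with $n\ge\log^5W$.
- It has $O(n/p)$ rows, and each entry has mean $O(p)$.
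- $Q$ annihilates its mean, and $n\max_i\Pi_{ii}=o(\eta)$.

We check these for $X'_J$, with $n_0$ in place of $n$ and the same $p$ and $k$. Put $\rho=n_0/n$. By Bernstein's inequality, w.h.p. $|J|\le2\rho W$ and every topic gives $J$ mass $(1+O(1/\log W))\rho$. The restricted lengths are then w.h.p. $(1+O(1/\log W))n_0$. Given these lengths, the tokens are independent, and the entries have mean $O(p)$.

Finally, let $U$ have orthonormal columns with $\Pi=UU^\top$. The matrix Chernoff bound (Tropp, 2012) gives $U_J^\top U_J\succeq(\rho/2)I$, except with probability $K\exp(-\rho/(8\max_i\Pi_{ii}))=o(1)$. The new projector thus has diagonal at most $2\max_i\Pi_{ii}/\rho$, as required.

### B Uniform bounds on overlaps

Call an integer vector $z$ *admissible* if $\|z\|_\infty\le r$ and $\|z\|_1\le3n$. Put $a_h(z)=\langle z,\xi_h\rangle$ and $a'_h(z)=\langle z,\xi'_h\rangle$.

Choose $\alpha\to\infty$ so slowly that $\alpha\le\log W$, $\alpha^6\eta\to0$ and $\alpha^2k\log W/W\to0$. When $k=o(n)$, require also $\alpha k/n\to0$. Set $\delta=\alpha^{-2}$.

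**Lemma 5.** *W.h.p. the following hold for all admissible $z,z'$ and all documents $g$, with $d=\|z\|_1+\|z'\|_1$:*

$$\sum_ha_h(z)\,a'_h(z')\,\mathbf 1\{|a'_h(z')|\le\delta n\}=o(nd),\tag{4}$$

$$\sum_{h\ne g}a_h(z)\,a'_h(x'_g)=o(n\|z\|_1).\tag{5}$$

*The same bounds hold with the two halves exchanged. If $k=o(n)$, then also*

$$\sum_ha'_h(z)^2\,\mathbf 1\{|a'_h(z)|\le\delta n\}=o(n\|z\|_1).\tag{6}$$

*Proof.* Put $\lambda=\alpha\log W/n$ and $R=r+1$. The variable $a=a_h(z)$ is a sum over tokens of centered entries of $Qz$, and $\|Qz\|_\infty\le R$. Hence, with $\omega=Cp\|z\|_1$,

$$\mathbb Ea^2\le\omega,\qquad\mathbb Ee^{\nu a}\le\exp\big(\nu^2\omega e^{|\nu|R}\big)\quad\text{for all real }\nu.$$

Note that $\lambda\to0$ and $\lambda\omega\le W^{-\epsilon/2}$.

*A truncated moment.* Let $\lambda^{-1/2}\le u\le\delta n$ and $\nu=4\lambda u$. Then $e^{\nu R}\le W^{4R/\alpha}=W^{o(1)}$, so $\nu^2\omega e^{\nu R}\le\lambda u^2/4$. Also $e^{\nu R}\le2e^{\lambda u^2/4}$. Using $e^x-1\le xe^x$,

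$$\Pr(|a|\ge u)\le\frac{\mathbb E\cosh(\nu a)-1}{\cosh(\nu u)-1}\lesssim\lambda\omega\,e^{-3\lambda u^2}.$$

Sum over the shells $j\le\lambda a^2<j+1$, using the variance bound for $j=0$. This gives

$$\mathbb E\big[a^2e^{\lambda a^2}\mathbf 1\{|a|\le\delta n\}\big]\lesssim\omega.\tag{$*$}$$

The same holds for $a'=a'_h(z')$, with $\omega'=Cp\|z'\|_1$.

*Products.* Given $a'$ with $|a'|\le\delta n$, we have $\mathbb E[e^{\pm\lambda aa'}\mid a']\le e^\psi$, where $\psi=\lambda^2a'^2\omega e^{\lambda|a'|R}$. As above, $\psi\le\lambda a'^2/2$ and $e^{\lambda|a'|R}\le2e^{\lambda a'^2/2}$. Thus $e^\psi-1\le2\lambda^2\omega a'^2e^{\lambda a'^2}$, and $(*)$ gives

$$\mathbb E\exp\big(\pm\lambda aa'\mathbf 1\{|a'|\le\delta n\}\big)\le1+C\lambda^2\omega\omega'.$$

Moreover,

$$H\lambda^2\omega\omega'\lesssim\alpha^2(k/W)\|z\|_1\log^2W=o(\|z\|_1\log W).$$

By Chernoff's bound, the sum in (4) exceeds $nd/\sqrt\alpha$ in modulus with probability at most $2W^{-(\sqrt\alpha-1)d}$. For each $d\ge1$ there are at most $(4W+1)^d$ pairs $(z,z')$. A union bound proves (4).

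For (5), condition on document $g$, and repeat the argument with $z'=x'_g$ and level $n\|z\|_1/\sqrt\alpha$. The union is now only over $z$ and $g$. The truncation has no effect, because $|a'_h(x'_g)|=O(\eta n)$ for $h\ne g$ when $X'$ is regular.

*Squares.* By $(*)$, $\mathbb E\exp(\lambda a^2\mathbf 1\{|a|\le\delta n\})\le1+C\lambda\omega$. When $k=o(n)$,

$$H\lambda\omega\lesssim\alpha(k/n)\|z\|_1\log W=o(\|z\|_1\log W).$$

The same Chernoff and union bounds prove (6). □

It remains to control the documents removed by the truncation. Suppose $X$ and $X'$ are regular. For a set $\mathcal H$ of documents, put $w=\sum_{h\in\mathcal H}x_h$. Then

$$\sum_i(w_i-1)_+\le|w|^2-\|w\|_1\le2\eta n|\mathcal H|^2.$$

Together with (2), this gives $\sum_{h\in\mathcal H}|a_h(z)|\le\|z\|_1+O(\eta n|\mathcal H|^2)$ for admissible $z$. The same holds for $a'_h$.

Call $h$ *heavy* for $z'$ if $|a'_h(z')|>\delta n$. There are fewer than $\lceil4/\delta\rceil$ heavy documents, since that many would give $4n\le3n+o(n)$. Consequently, for all admissible $z,z'$,

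$$\sum_{h\text{ heavy}}|a_h(z)|\le\|z\|_1+o(\delta n),\qquad\sum_{h\text{ heavy}}|a'_h(z')|\le\|z'\|_1+o(\delta n).\tag{7}$$

If a heavy document exists, then $\|z'\|_1\ge\delta n/2$, so both error terms are $o(\|z'\|_1)$.

### C Proofs of Lemmas 2 and 3

For columns $x,y$ of regular matrices, integrality gives

$$0\le\langle x,y\rangle\le(1+\eta)n-\tfrac12\|x-y\|_1.\tag{8}$$

Two different columns of one regular matrix are at $\ell_1$ distance $(2+o(1))n$.

*Proof of Lemma 2.* Our certificate is $\Lambda=\Xi'\Xi^\top$. Give a candidate document $(y,y')$ the score

$$F(y,y')=y'^\top\Lambda y-\tfrac n2\big(|y|^2+|y'|^2\big),\qquad\text{where }y'^\top\Lambda y=\sum_ha_h(y)a'_h(y').$$

For a true document $g$, the term $h=g$ equals $(1+o(1))n^2$, and the others sum to $o(n^2)$ by (5). Hence $F(x_g,x'_g)=o(n^2)$.

*Near documents.* Let $y=x_g+z$ and $y'=x'_g+z'$, with $d=\|z\|_1+\|z'\|_1\le n$. Then

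$$\begin{aligned}F(y,y')-F(x_g,x'_g)={}&\Big[\sum_ha_h(z)a'_h(x'_g)-n\langle x_g,z\rangle\Big]+\Big[\sum_ha_h(x_g)a'_h(z')-n\langle x'_g,z'\rangle\Big]\\&+\sum_ha_h(z)a'_h(z')-\tfrac n2\big(|z|^2+|z'|^2\big).\end{aligned}$$

In the first bracket, the term $h=g$ is $|\xi'_g|^2\langle\xi_g,z\rangle=n\langle x_g,z\rangle+o(nd)$ by (2). So the bracket is $o(nd)$ by (5), and likewise for the second bracket. By (4) and (7), the next sum is at most $d^2/4+o(nd)$. Since $|z|^2+|z'|^2\ge d$,

$$F(y,y')-F(x_g,x'_g)\le-\tfrac12nd+\tfrac14d^2+o(nd)\le-nd/5.$$

*Far documents.* Suppose $(y,y')$ is at distance more than $n$ from every true document. By (2) and (8), $|a_h(y)|+|a'_h(y')|\le(\frac32+o(1))n$ for all $h$. By (7), these quantities sum to at most $(2+o(1))n$ over the documents that are heavy for $y'$. Using $|aa'|\le(|a|+|a'|)^2/4$ and (4), we obtain $y'^\top\Lambda y\le(\frac34+o(1))n^2$. Thus, for every $g$,

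$$F(y,y')-F(x_g,x'_g)\le-n^2/5.$$

*Matching.* Two documents of $(Y,Y')$ are at distance $(4+o(1))n$, so they cannot be near the same true document. Match each near document to its true neighbor, and match the rest arbitrarily. Every matched pair is at distance at most $5n$, so the total score drops by at least $nt/25$.

Put $\Delta=X'X^\top-Y'Y^\top$. The hypothesis on Frobenius norms and the identity $\Lambda=Q\Lambda Q$ give

$$nt/25\le\langle\Lambda,\Delta\rangle=\langle\Lambda,Q\Delta Q\rangle\le s\,\|Q\Delta Q\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. The singular values of $Q\Delta Q$ are at most $2s$ by regularity, and are dominated by those of $\Delta$. Hence

$$\frac{nt}{25s}\le2s\,\mathrm{rk}(\Delta)+W^{-1}.$$

For $t\ge1$ the left side is at least $cW^{-1/2}$, so the last term is negligible. We conclude that $\mathrm{rk}(\Delta)\gtrsim nt/s^2\gtrsim t/(k+n)$. □

*Proof of Lemma 3.* For admissible $z$, Lemma 1 and (2) give

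$$|(I-\Pi_{X'})Qz|^2\ge(1-o(1))\|z\|_1-\frac{1+o(1)}n\sum_ha'_h(z)^2.\tag{9}$$

Let $y$ be a column of $Y$. There are two cases.

- Suppose $y=x'_g+z$ with $d=\|z\|_1\le n/2$. By (6) and (7), the sum in (9) is at most $d^2+o(nd)$. So $|(I-\Pi_{X'})Qy|^2=|(I-\Pi_{X'})Qz|^2\ge d/3$.
- Otherwise, (2) and (8) give $|a'_h(y)|\le(\frac34+o(1))n$ for all $h$. With $z=y$, the sum in (9) is at most $(\frac34+o(1))n^2$. So $|(I-\Pi_{X'})Qy|^2\ge n/5$.

Two columns of $Y$ cannot both be within $n/2$ of the same $x'_g$. Matching as before gives $\|(I-\Pi_{X'})QY\|_F^2\ge t/15$. Since $\|QY\|^2\lesssim n$ and $\Pi_Y$ has rank at most $H$,

$$\|(I-\Pi_Y)\Pi_{X'}\|_F^2=H-\mathrm{tr}(\Pi_Y\Pi_{X'})\ge\|(I-\Pi_{X'})\Pi_Y\|_F^2\gtrsim t/n.$$

The singular values of $(I-\Pi_Y)\Pi_{X'}$ are at most $1$, and those below $W^{-2}$ contribute at most $W^{-3}$ to the left side. So $\mathrm{rk}((I-\Pi_Y)\Pi_{X'})\gtrsim t/n$.

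By Lemma 1, the matrix $QX'X^\top$ maps onto the range of $\Pi_{X'}$, and its $H$ nonzero singular values are at least $1$. Multiplying by it on the right therefore does not decrease $\mathrm{rk}$. □

### D Proof of Theorem 3

Put $k_+=k+\log W$. Both $k_+p$ and $k_+^2/W$ are at most $W^{-\epsilon/2}$. A given pair of words occurs in given halves of a document with probability $O(p^2)$, and $Hp^2\le W^{-\epsilon}$. Therefore, w.h.p.:

- two distinct words share at most $r$ second halves;
- the entries of $X'X^\top$ are $O(1)$;
- the row sums of $X'$ are $O(k_+)$.

**Step 1: the graph is correct.** Row $i$ of $(X'X^\top-\mathbb E[X'X^\top])S$, written as a column, is $c_i=u_i+f_i$, where

$$u_i=\sum_hX'_{ih}\,S(x_h-n\pi_h),\qquad f_i=nS\sum_h\big(X'_{ih}\pi_h-\mathbb E[X'_{ih}\pi_h]\big).$$

Bernstein's inequality over documents gives $\|f_i\|_\infty\lesssim p\sqrt{k_+\log W}$. Hence $\|f_i\|_\infty=o(1)$ and $|f_i|^2=o(n)$. Every partial sum of $u_i$ has entries $O(1)$ and $\ell_1$ norm $O(k_+n)$, and so has squared norm $O(k_+n)$.

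Condition on the weights and on $X'$. Let $u$ be a partial sum of $u_i$. Let $w$ be independent of the tokens in $u$, with $\|w\|_\infty=O(1)$ and $|w|^2=O(k_+n)$. Bernstein's inequality over those tokens gives, with probability at least $1-W^{-10}$,

$$|\langle u,w\rangle|\lesssim\sqrt{k_+p\cdot k_+n\log W}+\log W=o(n).$$

For $i\ne j$, split each of $u_i$ and $u_j$ into the at most $r$ shared documents and a remainder. The bound applies to all of the $O(1)$ cross terms in $\langle c_i,c_j\rangle$ except $\langle f_i,f_j\rangle$, which is already $o(n)$. Thus

$$\langle c_i,c_j\rangle=\Gamma_{ij}+o(n),\qquad\Gamma_{ij}:=\sum_hX'_{ih}X'_{jh}|Sx_h|^2.$$

Gaussian projection changes these inner products by $O\big(|c_i||c_j|\sqrt{\log W/P}\big)$ w.h.p., and rounding is negligible. Since $|c_i|^2\lesssim k_+n$, a large enough $C$ gives

$$|\hat\Gamma_{ij}-\Gamma_{ij}|\le n/(10r)\qquad\text{for all }i\ne j.\tag{10}$$

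As $|Sx_h|^2\ge n$, two words are joined exactly when they share a second half.

**Step 2: the supports are found.** Let $U_h$ be the support of $x'_h$, which has $(1-o(1))n$ words. Let $N_h(j)$ be the set of words that share with $j$ a second half other than $x'_h$. It is independent of document $h$ and has size $O(k_+n)$. Each token of $x'_h$ therefore falls in it with probability at most $W^{-\epsilon/3}$.

Let $T_h$ be the set of words among the first $\lceil15/\epsilon\rceil$ tokens of $x'_h$. A union bound shows that w.h.p., for all $h$ and $j$,

$$T_h\not\subseteq N_h(j),\qquad|N_h(j)\cap U_h|=o(n).\tag{11}$$

By the first property, the seed $T_h$ produces exactly $U_h$.

We now show that nothing else is kept. Put $q=\lceil10/\epsilon\rceil$. In a $q$-clique with no three words in a common second half, the $\binom q2$ edges come from distinct documents. The expected number of such cliques is at most $W^q(CHp^2)^{\binom q2}=o(1)$, so w.h.p. there is none.

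Let $U$ be a clique with at least $n/2$ words. Suppose every $U_h$ contains at most a $1/(2rq^3)$ fraction of $U$. Each pair lies in at most $r$ second halves, so a random triple from $U$ lies in a common one with probability at most $q^{-3}$. Some $q$-subset of $U$ then contains no such triple, which is a contradiction.

Hence $|U\cap U_h|\ge cn$ for some $h$. By (11), a word outside $U_h$ has only $o(n)$ neighbors in $U_h$, so $U\subseteq U_h$. If $U$ was produced by a seed $T$, then $T\subseteq U_h$, which forces $U=U_h$.

**Step 3: the counts are correct.** Fix $i\in U_h$. Every other $j\in U_h$ has $\Gamma_{ij}\ge X'_{ih}|Sx_h|^2$. Equality holds if $j$ occurs once in $x'_h$ and $j\notin N_h(i)$. Such a $j$ exists by regularity and (11).

By (10), $m_i$ is therefore within $n/(10r)$ of $X'_{ih}|Sx_h|^2$. Similarly, $\min_jm_j$ is within $n/(10r)$ of $|Sx_h|^2$. Since $X'_{ih}\le r$ and $|Sx_h|^2\ge n$, their ratio rounds to $X'_{ih}$. □
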